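# Spectral preconditioners for trace constraints on dense and branching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic problem in $\mathbb R^d$ is coupled by a trace constraint to an elliptic problem on an embedded network, and we ask which functions of the network Laplacian precondition the multiplier. The meshes are quasi-uniform, the network is connected, and its node count is doubling and, for $d\ge3$, homogeneous. We replace the usual fractional power of the $k$-th eigenvalue by an explicit weight, which for a planar network with $n$ nodes is $\lfloor n/k\rfloor$. If any monotone choice of weights is robust, then so is this one. It is robust whenever the network satisfies Poincaré and cutoff inequalities with a common time scale, however dense or branched it is. In the plane these inequalities are also necessary.

**Key words.** preconditioning, saddle-point problem, spatial networks, trace theorem, Poincaré inequality

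**AMS subject classifications.** 65F08, 46E35, 31C20

## 1. Introduction

Let $\Gamma$ be a network of curves in a domain $\Omega\subset\mathbb R^d$, $d\ge2$. Our subject is the iterative solution of finite element discretizations of

$$
\begin{aligned}
-\Delta u+\epsilon\,\delta_\Gamma p&=f&&\text{in }\Omega,\\
-\Delta_\Gamma v+\alpha v-p&=g&&\text{on }\Gamma,\\
\epsilon u-v-\gamma p&=0&&\text{on }\Gamma,
\end{aligned}\tag{1.1}
$$

with $\epsilon,\alpha>0$, $\gamma\ge0$ and natural boundary conditions on $\Gamma$. The case $\gamma=0$ is a trace constraint, and $\gamma>0$ describes exchange through a permeable wall.

Kuchta, Nordaas, Verschaeve, Mortensen and Mardal [1] analyzed the constrained problem for $d=2$, with Dirichlet conditions. Their $Q$-cap preconditioner is diagonal in the eigenbasis of $-\Delta_\Gamma$. It represents the response of the bulk to the $k$-th eigenfunction by the weight $\lambda_k^{-1/2}$. Its constants come from the trace theorem and depend on $\Gamma$.

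In the motivating application, the perfusion of tissue, $\Gamma$ is a large mesh or tree, and this dependence matters. On a square grid of lines with large $\epsilon$, the condition number of the preconditioned multiplier block is proportional to the number of lines. No other exponent is robust either (Example 6.3). We therefore ask which weights are right, and for which networks suitable weights exist.

We assume quasi-uniform meshes and a connected network whose node count is doubling and, for $d\ge3$, homogeneous. The meshes are fitted, or else the constraint is relaxed by a penalty term. Under these assumptions we prove the following.

1. If any nonincreasing sequence of weights is robust, then so is an explicit sequence $s_k$, obtained by counting nodes. In the plane $s_k=\lfloor n/k\rfloor$.
2. These weights are robust on every network that satisfies Poincaré and cutoff inequalities with a common time scale. No dimension or scaling exponent is prescribed. The network may be curve-like at small scales and space-filling at large ones, or fractal.
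3. For $d=2$ these inequalities are necessary. In particular, the square root of [1] is robust exactly when the path distance between any two nodes is comparable to the amount of network in the disc that they span.

For curves in $\mathbb R^3$, an exponent near $-0.14$ was found experimentally in [2], where logarithmic growth was also computed for a straight line. Related solvers are developed in [3, 4, 5]. Poincaré inequalities on dense networks are used in [6] to precondition the network equation alone.

The closest analytical results concern sets of one fixed dimension, which is strictly between $d-2$ and $d$. There the trace space is a Besov space [7], and its norm can be compared with a fractional power of a diffusion generator on the set [8]. See [9, 10, 11] for more general trace forms and subordinated diffusions. For a single Jordan curve, the square root is tied to quasisymmetry [12, 13]. The eigenvalue law behind result 1 is a discrete counterpart of known laws for fractal measures [14]. Result 2 allows the two endpoint dimensions and transitions between regimes, with uniform constants. Its proof uses the self-improvement argument of Keith and Zhong [15, 16]. I know of no earlier converse of the kind in result 3.

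Section 2 fixes the setting, and §3 introduces the preconditioner and the main theorem. Sufficiency and necessity are proved in §4 and §5. Section 6 returns to fractional powers, and §7 discusses costs.

## 2. Preliminaries

Lengths are measured in units of the mesh size, which only rescales the unknowns and the parameters. We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on $d$ and on the constants in the hypotheses at hand. The symbols $\approx$, $c$, $C$ and $O(1)$ are used likewise. Matrices are compared as quadratic forms.

Balls are closed, $r_B$ is the radius of $B$, and $CB$ is its concentric dilate. The Lebesgue mean of $u$ over $B$ is $\langle u\rangle_B$, and $u_r(x)=\langle u\rangle_{B(x,r)}$. The Hardy–Littlewood maximal operator is $\mathcal M$.

### 2.1. The network

The network is a connected graph on a set $X\subset\mathbb R^d$ of $n\ge2$ nodes, with edges of length at most one. Put $D=1+\operatorname{diam}X$ and $\mu(Y)=\#(X\cap Y)$. For $f:X\to\mathbb R$, let $f_Y$ be the mean of $f$ over $X\cap Y$, and set

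$$
\|f\|_Y^2=\sum_{x\in X\cap Y}f(x)^2,\qquad 
\mathcal E_Y(f)=\sum_{\text{edges }xy,\ x,y\in Y}(f(x)-f(y))^2 .
$$

The subscript is dropped when $Y=X$. For $0\le j\le J=\lceil\log_2n\rceil$ and $x\in\mathbb R^d$, let

$$
\rho_j(x)=\min\{r\ge1:\ \mu(B(x,r))\ge\min(2^j,n)\}.
$$

This function is 1-Lipschitz. A *ball of level $j$* is a ball $B(x,\rho_j(x))$ with $x\in X$. Throughout, we assume the following with a constant $K$.

- **(A1)** $\mu(B(x,1))\le K$ and $\mu(B(x,2r))\le K\mu(B(x,r))$ for all $x\in X$ and $r\ge1$.
- **(A2)** $\rho_j(x)^{d-2}\le K\rho_j(y)^{d-2}$ for all $x,y\in X$ and all $j$.

Assumption (A2) is void for $d=2$. By (A1), degrees are bounded and a ball of level $j$ has $\approx2^j$ nodes. Fix a node $x_1$ and put

$$
c_j=\rho_j(x_1)^{d-2},\qquad w_j=2^j/c_j,\qquad W_j=w_0+\dots+w_j .
$$

**Lemma 2.1.** *There are exponents $a,b>0$, and families $\mathcal B_j$ of balls of level $j$ covering $X$, such that the following hold for each fixed $C$.*

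*(a) For $x\in X$ and $1\le r\le R\le CD$,*

$$
(R/r)^a\lesssim\mu(B(x,R))/\mu(B(x,r))\lesssim(R/r)^b .
$$

*(b) If $B,B'$ have levels $j\le l$ and $CB$ meets $CB'$, then $2^{(j-l)/a}\lesssim r_B/r_{B'}\lesssim2^{(j-l)/b}$.*

*(c) The balls $CB$, $B\in\mathcal B_j$, have bounded overlap, and $\#\mathcal B_j\approx n2^{-j}$.*

*Proof.* The upper bound in (a) follows from (A1). If a node lies outside $B(x,3r)$, connectedness gives a node $y$ with $3r<|x-y|\le4r$. The ball $B(y,r)$ is disjoint from $B(x,r)$ and has comparable mass. Hence $\mu(B(x,5r))\ge(1+c)\mu(B(x,r))$, and iteration gives the lower bound.

In (b), let $x,x'$ be the centres. If $r_B\ge r_{B'}$, then $\mu(B(x',r_B))\lesssim2^j\lesssim\mu(B')$. Thus $r_B\lesssim r_{B'}$ in every case. It follows that $\mu(B(x,r_{B'}))\approx2^l$, and (a) applies.

Let $\mathcal B_j$ be a maximal family for which the balls $\frac15B$ are disjoint. It covers $X$ because $\rho_j$ is 1-Lipschitz. Part (b) and a comparison of volumes bound the overlap, and the cardinality follows. ∎

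In particular, if $B$ has level $j$, then $X\cap CB$ lies in a concentric ball of level at most $j+O(1)$ and comparable radius. These facts are used below without further comment.

### 2.2. The discrete problem

Two further standing assumptions describe the discretization.

- **(A3)** The network stiffness and mass matrices $\mathsf A,\mathsf M$ are symmetric. Their quadratic forms are within a factor $K$ of $\mathcal E$ and $\|\cdot\|^2$, respectively.
- **(A4)** The polyhedron $\Omega$ is the image of a ball of radius $D$ under a $K$-bi-Lipschitz map of $\mathbb R^d$, and $X\subset\overline\Omega$. It has a conforming simplicial mesh whose elements have diameter at most $K$ and inradius at least $1/K$. The matrix $\mathsf A_U$ represents $\int_\Omega|\nabla u|^2+D^{-2}u^2$ on continuous piecewise linear functions. Alternatively, it represents $\int_\Omega|\nabla u|^2$ with zero boundary values, and $\operatorname{dist}(X,\partial\Omega)\ge D/K$.

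Linear elements on edges of comparable length satisfy (A3). Let $\mathsf T$ evaluate a bulk finite element function at the nodes. Put $\tau=0$ if all nodes are vertices of the bulk mesh, and $\tau=1$ otherwise. We consider

$$
\mathbb A=\begin{bmatrix}
\mathsf A_U&&\epsilon\mathsf T^\top\mathsf M\\
&\mathsf A+\alpha\mathsf M&-\mathsf M\\
\epsilon\mathsf M\mathsf T&-\mathsf M&-(\gamma+\tau\epsilon^2)\mathsf M
\end{bmatrix},\qquad 
\mathsf G=\mathsf T\mathsf A_U^{-1}\mathsf T^\top+\tau\mathsf M^{-1}.
$$

The term with $\tau$ is the penalty for unfitted meshes. We call $\mathsf G$ the trace matrix. Its inverse can be described without reference to the bulk mesh. Define

$$
\|u\|_*^2=\int_{\mathbb R^d}|\nabla u|^2+D^{-2}u^2,\qquad 
\mathcal D(f)=\min_{u\in H^1(\mathbb R^d)}\big(\|u\|_*^2+\|f-u_1\|^2\big).
$$

**Lemma 2.2.** *We have $f^\top\mathsf G^{-1}f\approx\mathcal D(f)$.*

*Proof.* On a fitted mesh, testing with combinations of the hat functions at the nodes gives $\mathsf T\mathsf A_U^{-1}\mathsf T^\top\gtrsim\mathsf I$. So in both cases $\mathsf G\approx\mathsf T\mathsf A_U^{-1}\mathsf T^\top+\mathsf I$. The inverse of the last matrix has the quadratic form

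$$
\min_{u_h}\big(u_h^\top\mathsf A_Uu_h+\|f-\mathsf Tu_h\|^2\big).
$$

Given $u_h$, let $u$ be a Sobolev extension with $\|u\|_*^2\lesssim u_h^\top\mathsf A_Uu_h$. Given $u$, let $u_h$ interpolate $\chi u_1$, where $\chi=1$ in the first case of (A4) and $\chi=\min(1,K\operatorname{dist}(\cdot,\partial\Omega)/D)$ in the second. Poincaré's inequality on balls of bounded radius then gives $u_h^\top\mathsf A_Uu_h\lesssim\|u\|_*^2$. In both constructions it also gives $\|\mathsf Tu_h-u_1\|\lesssim\|u\|_*$. The two minima are therefore comparable. ∎

## 3. Counting preconditioner

Let $\mathsf A\varphi_k=\lambda_k\mathsf M\varphi_k$, where $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\approx1$. The eigenvectors are $\mathsf M$-orthonormal and form the columns of $\mathsf U$. We write $f=\sum\hat f_k\varphi_k$. For positive weights $\sigma=(\sigma_k)$, set

$$
\mathsf G_\sigma=\mathsf U\operatorname{diag}(\sigma_k)\mathsf U^\top,\qquad
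\mathsf N_\sigma=\mathsf U\operatorname{diag}\Big(\epsilon^2\sigma_k+\frac1{\lambda_k+\alpha}+\gamma\Big)^{-1}\mathsf U^\top,
$$

$$
\mathbb B_\sigma=\operatorname{diag}\big(\mathsf A_U^{-1},\ (\mathsf A+\alpha\mathsf M)^{-1},\ \mathsf N_\sigma\big).
$$

The $Q$-cap preconditioner corresponds to $\sigma_k=\lambda_k^{-1/2}$ for $k\ge2$. Instead, list the nodes $x_1,x_2,\dots$ by increasing distance from $x_1$, and define the *counting weights*

$$
s_k=\sum_{i\le n/k}\max(1,|x_i-x_1|)^{2-d}. \tag{3.1}
$$

For $d=2$ this is $\lfloor n/k\rfloor$. For $d=3$ it is the Coulomb potential created at a node by its $n/k$ nearest nodes. Grouping terms dyadically shows that $s_k\approx W_j$ when $n/k\approx2^j$.

**Definition 3.1.** The network is *diffusive*, with constant $K_1$, if there are numbers $t_0=1,t_1,\dots,t_J$ with $K_1^{-1}\le t_{j+1}/t_j\le K_1$ such that every ball $B$ of level $j$ has the following properties.

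- **(P)** $\|f-f_B\|_B^2\le K_1t_j\,\mathcal E_{K_1B}(f)$ for all $f$.
- **(C)** Some $g_B:X\to[0,1]$ equals $1$ on $B$, vanishes outside $K_1B$, and satisfies $\mathcal E(g_B)\le K_12^j/t_j$.

Conditions of this kind are familiar from heat kernel estimates on graphs, see e.g. [17]. The number $t_j$ plays the role of the diffusion time for a ball with $2^j$ nodes. The conditions involve the network alone.

**Theorem 3.2.** *Assume (A1)–(A4), and consider the following statements.*

*(i) $\mathsf G\approx\mathsf G_\sigma$ for some $\sigma_1\ge\dots\ge\sigma_n>0$.*

*(ii) $\mathsf G\approx\mathsf G_s$ for the counting weights (3.1).*

*(iii) The network is diffusive.*

*For every $d\ge2$, (iii) implies (i), and (i) is equivalent to (ii). For $d=2$, all three statements are equivalent. In each implication, the constant in the conclusion depends only on $d$, $K$ and the constant in the hypothesis.*

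On one finite network each statement holds with some constant, so the content of the theorem is its uniformity. The equivalence of (i) and (ii) is proved in §3.2, and the other implications in §4 and §5.

### 3.1. Relation to the saddle point system

**Proposition 3.3.** *If $\mathsf G\approx\mathsf G_\sigma$, then the spectral condition number of $\mathbb B_\sigma\mathbb A$ is $\lesssim1$ for all $\epsilon,\alpha>0$ and $\gamma\ge0$. Conversely, such a bound for all $\epsilon$, with $\alpha,\gamma$ fixed, implies $\mathsf G\approx\mathsf G_\sigma$.*

*Proof.* We use the standard Schur complement argument, cf. [18]. The negative Schur complement is

$$
\mathsf S=\mathsf M\big(\epsilon^2\mathsf G+(\mathsf A+\alpha\mathsf M)^{-1}+\gamma\mathsf M^{-1}\big)\mathsf M .
$$

Replacing $\mathsf G$ by $\mathsf G_\sigma$ turns it into $\mathsf N_\sigma^{-1}$. With $\mathsf S^{-1}$ as the last block of the preconditioner, the symmetrically preconditioned matrix is

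$$
\begin{bmatrix}\mathsf I&\mathsf Z^\top\\ \mathsf Z&\mathsf Z\mathsf Z^\top-\mathsf I\end{bmatrix},\qquad\|\mathsf Z\|\le1 .
$$

Its eigenvalues equal $1$ or solve $\lambda^2-z^2\lambda-1=0$ with $z\in[0,1]$. Their moduli lie in $[\frac12,2]$. A spectrally equivalent last block changes these bounds by constant factors.

Conversely, $1$ is an eigenvalue of $\mathbb B_\sigma\mathbb A$, because the constraint matrix has a kernel. A bounded condition number therefore bounds both $\mathbb B_\sigma^{1/2}\mathbb A\mathbb B_\sigma^{1/2}$ and its inverse. The first bound gives $\mathsf S\lesssim\mathsf N_\sigma^{-1}$. The last diagonal block of the inverse gives $\mathsf S\gtrsim\mathsf N_\sigma^{-1}$. Divide by $\epsilon^2$ and let $\epsilon\to\infty$. ∎

Accordingly, we call weights *robust* if $\mathsf G\approx\mathsf G_\sigma$.

### 3.2. Spectrum of the trace matrix

Put $W(x,\rho)=\int_1^{4\rho}\mu(B(x,s))s^{1-d}\,ds$. By Lemma 2.1, $W(x,Cr_B)\approx W_j$ if $B$ has level $j$ and $x\in X\cap CB$.

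**Lemma 3.4.** *For $Y\subset X$, $\rho\ge1$ and $u\in H^1(\mathbb R^d)$,*

$$
\|u_1-u_\rho\|_Y^2\lesssim\max_{x\in Y}W(x,\rho)\int_{\operatorname{dist}(\cdot,Y)\le\rho}|\nabla u|^2 .
$$

*Proof.* Let $\eta_r$ be the normalized indicator of $B(0,r)$. Let $\Phi_\rho$ be the radial solution of $-\Delta\Phi_\rho=\eta_1-\eta_\rho$ that vanishes outside $B(0,\rho)$. Its radial derivative is given by

$$
-\Phi_\rho'(s)=|S^{d-1}|^{-1}s^{1-d}\big(\min(1,s^d)-(s/\rho)^d\big),\qquad s\le\rho. \tag{3.2}
$$

Then $u_1(x)-u_\rho(x)=\int\nabla u\cdot\nabla\Phi_\rho(\cdot-x)$. The Gram matrix of the fields $\nabla\Phi_\rho(\cdot-x)$ has entries $\Phi_\rho*(\eta_1-\eta_\rho)(x-y)$. These vanish for $|x-y|>2\rho$. Otherwise their modulus is $\lesssim\int_{1+|x-y|}^{4\rho}s^{1-d}ds$, by (3.2). The absolute sum of row $x$ is thus $\lesssim W(x,\rho)$, and Schur's test proves the claim. ∎

**Proposition 3.5.** *The eigenvalues $\xi_1\le\dots\le\xi_n$ of $\mathcal D$ relative to $\|\cdot\|^2$ satisfy $\xi_k\approx1/s_k$.*

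*Proof.* Let $u$ be the minimizer for $f$, and let $B$ have level $j$ and radius $r$. On $B$ we have $|u_r-\langle u\rangle_B|^2\lesssim r^{2-d}\int_{2B}|\nabla u|^2$. Lemma 3.4 therefore gives

$$
\|f-\langle u\rangle_B\|_B^2\lesssim\|f-u_1\|_B^2+W_j\int_{2B}|\nabla u|^2 . \tag{3.3}
$$

Hence $\|f\|^2\lesssim W_j\mathcal D(f)$ whenever $f_B=0$ for all $B\in\mathcal B_j$. For $j=J$ no constraint is needed, since $n\langle u\rangle_B^2\lesssim w_J\|u\|_*^2$. The min–max principle gives $\xi_k\gtrsim1/s_k$.

For the reverse bound take $u=\sum_{y\in X\cap2B}\Phi_{8r}(\cdot-y)$, which is supported in $10B$. The Gram estimate and Friedrichs' inequality give $\|u\|_*^2\lesssim2^jW_j$. For $x\in X\cap B$, formula (3.2) gives

$$
u_1(x)\gtrsim\sum_{y\in X\cap B(x,r)}\int_{1+|x-y|}^{4r}s^{1-d}ds\gtrsim W_j .
$$

Thus $\|u\|_*^2\lesssim\|u_1\|^2/W_j$. There are $\gtrsim n2^{-j}$ balls of level $j$ with disjoint dilates $11B$. So $\xi_k\lesssim1/W_j$ for $k\le cn2^{-j}$. The indices $k>cn$ are covered by $\mathcal D(f)\le\|f\|^2$. ∎

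If (i) holds, then $\mathcal D(f)\approx\sum\hat f_k^2/\sigma_k$. By min–max, $\sigma_k\approx1/\xi_k\approx s_k$. This proves that (i) and (ii) are equivalent.

## 4. Diffusive networks

In this section the network is diffusive, and we may take $K_1=K$. Define

$$
\kappa_j=w_j/t_j .
$$

This is the conductivity of the network at level $j$, relative to the bulk. We group the levels into blocks on which $\kappa_j$ is essentially constant. Each block will contribute one resolvent of the network Laplacian to $\mathsf G$.

### 4.1. From the bulk to the network

For $B\in\mathcal B_j$, let $\theta_B=g_B/\sum_{B'\in\mathcal B_j}g_{B'}$. These functions form a partition of unity on $X$, and $\mathcal E(\theta_B)\lesssim2^j/t_j=\kappa_jc_j$. For $v\in H^1_{\rm loc}(\mathbb R^d)$ put

$$
I_jv=\sum_{B\in\mathcal B_j}\langle v\rangle_B\,\theta_B .
$$

Let $B$ have level $j$. The means of $v$ over neighbouring balls of levels $j$ and $j+1$ differ from $\langle v\rangle_B$ by $\lesssim r_B\langle|\nabla v|\rangle_{CB}$. So for each fixed $C'$ there is a $C$ such that

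$$
\begin{aligned}
|I_jv-\langle v\rangle_B|+|I_{j+1}v-\langle v\rangle_B|&\lesssim r_B\langle|\nabla v|\rangle_{CB}\quad\text{on }X\cap C'B,\\
\mathcal E_{C'B}(I_jv)&\lesssim\kappa_j|B|\,\langle|\nabla v|\rangle_{CB}^2 .
\end{aligned}\tag{4.1}
$$

The term with $I_{j+1}$ is omitted if $j=J$. Let $C_0\ge2$ be a value of $C$ for $C'=2$, and put $G_j=\bigcup_{B\in\mathcal B_j}C_0B$. Every edge lies in some $2B$ with $B\in\mathcal B_j$. Hence, if $B'$ has level at least $j$,

$$
\mathcal E_{C'B'}(I_jv)\lesssim\kappa_j\int_{G_j\cap CB'}|\nabla v|^2 . \tag{4.2}
$$

**Lemma 4.1.** *For $j\le l$ we have $\kappa_l\lesssim\kappa_j$ and $t_j\lesssim2^{-2(l-j)/b}t_l$.*

*Proof.* We may assume that $l-j$ is large. Let $B'=B(z,r)$ have level $l$, and let $v=|\cdot-z|$. On $X\cap B'$ we have $|I_jv-v|\lesssim2^{(j-l)/b}r$. There is a node $y$ with $r/2\le|y-z|\le r/2+1$. The balls of radius $r/10$ about $y$ and $z$ each have $\approx2^l$ nodes. Thus (P) and (4.1) give

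$$
2^lr^2\lesssim t_l\,\mathcal E_{KB'}(I_jv)\lesssim t_l\kappa_j\sum|B|,
$$

where the sum is over the $B\in\mathcal B_j$ that meet $KB'$. This sum is $\lesssim r^d$, which proves the first claim. It is also $\lesssim2^{l-j}c_j2^{-2(l-j)/b}r^2$, which proves the second. ∎

### 4.2. From the network to the bulk

We extend by local means, in the manner of Whitney and [7]. Let $\zeta(s)=\min(1,(3-s)_+)$, and for $x\in\mathbb R^d$ put

$$
m_j(x)=\sum_{y\in X}\zeta\Big(\frac{|x-y|}{\rho_j(x)}\Big),\qquad 
E_jf(x)=\frac1{m_j(x)}\sum_{y\in X}\zeta\Big(\frac{|x-y|}{\rho_j(x)}\Big)f(y).
$$

Outside $\Omega^*=B(x_1,2D)$ we have $m_j=n$ and $E_jf=f_X$. Let $B_j(x)=B(x,3\rho_j(x))$, and let $\ell_j(x)=\lceil\log_2\mu(B_j(x))\rceil$, which lies in $[j,J]$. Define

$$
\nabla_jf(x)=\frac{\mathbf 1_{\Omega^*}(x)}{\rho_j(x)\,\mu(B_j(x))}\sum_{y\in X\cap B_j(x)}|f(y)-f_{B_j(x)}| .
$$

Some node $y$ is within $\rho_j(x)$ of $x$, and then

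$$
B(y,\rho_j(x))\subset B(x,2\rho_j(x))\subset B_j(x)\subset B(y,4\rho_j(x)).
$$

So $m_j(x)\approx\mu(B_j(x))$. Differentiation gives $|\nabla m_j|\lesssim m_j/\rho_j$ and $|\nabla E_jf|\lesssim\nabla_jf$ almost everywhere. The inclusions and Lemma 2.1 also give three facts for $x\in\Omega^*$.

- **(F1)** If $\ell_j(x)=l$, there is $B\in\mathcal B_l$ with $r_B\approx\rho_j(x)$ and $B_j(x)\subset CB$.
- **(F2)** If $x\in CB$ and $B$ has level $l\ge j$, then $\ell_j(x)\le l+O(1)$.
- **(F3)** If $\ell_0(x)\le j$, then $\ell_j(x)\le j+O(1)$, by (F1) and (F2). If $\ell_0(x)>j$, then $\rho_j(x)\le3\rho_0(x)$, so $\ell_j(x)\le\ell_0(x)+O(1)$ and $\nabla_0f(x)\lesssim\nabla_jf(x)$.

From now on, level sets of $\ell_j$ are taken within $\Omega^*$. For the ball in (F1), the Cauchy–Schwarz inequality and (P) give

$$
\nabla_jf(x)^2\lesssim|B|^{-1}\min\big(\kappa_l^{-1}\mathcal E_{CB}(f),\ w_l^{-1}\|f\|_{CB}^2\big). \tag{4.3}
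$$

The second bound also holds for $(E_jf(x)/\rho_j(x))^2$. Summing over $B$ yields

$$
\int_{\ell_j=l}(\nabla_jf)^2\lesssim\frac{\mathcal E(f)}{\kappa_l},\qquad
\int_{\ell_j=l}\Big[(\nabla_jf)^2+\frac{(E_jf)^2}{\rho_j^2}\Big]\lesssim\frac{\|f\|^2}{w_l}. \tag{4.4}
$$

Adding the first estimate over a block would lose the number of its levels. The next lemma removes this loss.

**Lemma 4.2.** *If $j\le l$ and $\kappa_j\lesssim\kappa_l$, then $\int_{\ell_j\le l}(\nabla_jf)^2\lesssim\kappa_l^{-1}\mathcal E(f)$.*

*Proof.* By Lemma 4.1,

$$
\kappa_i\approx\kappa_l,\qquad w_i/w_{i'}\lesssim2^{-2(i'-i)/b}\qquad(j\le i\le i'\le l). \tag{4.5}
$$

On $Y=\{\ell_j\le l\}$ define the subadditive map $\mathcal Nv=\nabla_j(I_jv)$. We verify the two hypotheses of Lemma A.1 in the appendix.

Let $x\in Y$ and $i'=\ell_j(x)$. Let $B'$ be the ball from (F1), with radius $r$. By (4.2) and (4.3),

$$
\mathcal Nv(x)^2\lesssim r^{-d}\int_{G_j\cap CB'}|\nabla v|^2 . \tag{4.6}
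$$

Next write $I_j=I_{i'}+\sum_{j\le i<i'}(I_i-I_{i+1})$. By (4.1),

$$
\mathcal Nv(x)\lesssim\sum_{i=j}^{i'}r^{-d}\int|\nabla v|\,\psi_i,\qquad 
\psi_i=2^{i-i'}\sum_B(r/r_B)^{d-1}\mathbf 1_{CB}.
$$

The last sum runs over the $B\in\mathcal B_i$ that meet $B_j(x)$, of which there are $\lesssim2^{i'-i}$. Therefore

$$
r^{-d}\int\psi_i^2\lesssim2^{i-i'}c_{i'}/c_i=w_i/w_{i'},\qquad \psi_i\lesssim2^{(i'-i)d/a}.
$$

By (4.5), $r^{-d}\int\psi_i^q$ decays geometrically in $i'-i$ for some fixed $q>2$. Hölder's inequality, with $p=q/(q-1)<2$, gives

$$
\mathcal Nv(x)^p\lesssim r^{-d}\int_{CB'}|\nabla v|^p . \tag{4.7}
$$

The set $Y$ is covered by the balls $CB^*$, $B^*\in\mathcal B_l$. On $Y\cap CB^*$, the function $\mathcal Nv$ and the bounds (4.6), (4.7) involve only $\nabla v$ in a larger ball $C'B^*$. Extend $v-\langle v\rangle_{C'B^*}$ from that ball to $H^1(\mathbb R^d)$ with comparable Dirichlet integral. Apply Lemma A.1 with $G=G_j\cap C'B^*$, and sum over $B^*$. For every integer $N\ge1$ we obtain

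$$
\int_Y(\mathcal Nv)^2\lesssim N\int_{G_j}|\nabla v|^2+N^{-1}\int_{\bigcup C'B^*}|\nabla v|^2 .
$$

Now take $v=E_jf$, and let $Z=\int_Y(\nabla_jf)^2$, which is finite. By (F2) and (4.4), the right side is $\lesssim N\kappa_l^{-1}\mathcal E(f)+Z/N$.

For $B\in\mathcal B_j$, the number $\langle v\rangle_B$ is a mean of $f$ over $X\cap CB$ with weights $\lesssim2^{-j}$. So (P) gives $\|f-I_jv\|^2\lesssim t_j\mathcal E(f)$. By (4.4) and (4.5),

$$
\int_Y\big(\nabla_j(f-I_jv)\big)^2\lesssim t_j\mathcal E(f)\sum_{i=j}^lw_i^{-1}\lesssim\kappa_l^{-1}\mathcal E(f).
$$

Altogether $Z\lesssim N\kappa_l^{-1}\mathcal E(f)+Z/N$. A large fixed $N$ absorbs the last term. ∎

We also need to know that a drop in conductivity forces holes in the network.

**Lemma 4.3.** *There is $\delta\approx1$ with the following property. If $B$ has level $l>j$ and $\kappa_l\le\delta\kappa_j$, then $Z=\{x\in B:\ell_0(x)>j\}$ satisfies $|Z|\gtrsim|B|$.*

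*Proof.* Write $B=B(z,r)$. A small $\delta$ forces $l-j$ to be large. Choose a node $y$ with $r/2\le|y-z|\le r/2+1$. Let $g$ be the cutoff of a ball about $z$ of level $l-O(1)$, chosen so that $g$ vanishes outside $\frac14B$. Then $\mathcal E(g)\lesssim\kappa_lr^{d-2}$.

Since $\rho_j(y)/r$ and $\rho_j(z)/r$ are small, $E_jg=1$ on $B(z,cr)$ and $E_jg=0$ on $B(y,cr)$. The $L^1$ Poincaré inequality gives

$$
r^{d-1}\lesssim\int_B\nabla_jg .
$$

By (F3) and (4.4), the contribution of $B\setminus Z$ is

$$
\lesssim r^{d/2}(\mathcal E(g)/\kappa_j)^{1/2}\lesssim\delta^{1/2}r^{d-1},
$$

which can be absorbed. Let $\nu$ place the energy of $g$ on each edge at the midpoint of that edge. By (F2), (4.3) and Lemma 4.1, $(\nabla_jg)^2\lesssim\kappa_l^{-1}\mathcal M\nu$ on $B$. The weak $(1,1)$ bound for $\mathcal M$ implies $\int_Z(\mathcal M\nu)^{1/2}\lesssim(|Z|\,\mathcal E(g))^{1/2}$. Hence $r^{d-1}\lesssim(|Z|\,r^{d-2})^{1/2}$. ∎

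### 4.3. The trace matrix as a sum of resolvents

Define $0=j_0<j_1<\dots<j_{i^*}=J$ as follows. The level $j_i$ is the first one after $j_{i-1}$ with $\kappa_{j_i}\le\kappa_{j_{i-1}}/2$, or $J$ if there is none. Write $\bar\kappa_i,\bar t_i,\bar w_i$ for the values at $j_i$. By Lemma 4.1, (4.5) holds on each block $[j_{i-1},j_i]$, and $\bar\kappa_i\lesssim2^{i'-i}\bar\kappa_{i'}$ for $i'\le i$.

**Theorem 4.4.** *Under (A1)–(A4), a diffusive network satisfies*

$$
\mathsf G\approx\sum_{i=0}^{i^*}\bar\kappa_i\,(\mathsf A+\bar t_i^{-1}\mathsf M)^{-1}. \tag{4.8}
$$

*Proof.* The inverse of a sum of inverses is the infimal convolution of the corresponding quadratic forms. By Lemma 2.2 and (A3), we must therefore prove

$$
\mathcal D(f)\approx\min_{f=\sum f_i}\sum_ib_i^2,\qquad b_i^2=\bar\kappa_i^{-1}\mathcal E(f_i)+\bar w_i^{-1}\|f_i\|^2 .
$$

*Decomposition.* Let $u$ be the minimizer for $f$. Put

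$$
e_j=\sum_{B\in\mathcal B_j}|B|\,\langle|\nabla u|\rangle_{C_0B}^2,\qquad \bar e_i=\max_{j_{i-1}\le j\le j_i}e_j\quad(i\ge1).
$$

Each $e_j$ is $\lesssim\int|\nabla u|^2$. Fix $q\ge2$ so large that $\kappa_j\le\delta\bar\kappa_{i-q}$ whenever $i\ge q$ and $j$ lies in the $i$-th block. For such $i$, Lemma 4.3 and (F2) give

$$
\bar e_i\lesssim\int_{j_{i-q}<\ell_0\le j_i+O(1)}(\mathcal M|\nabla u|)^2 .
$$

These regions have bounded overlap in $i$. The maximal theorem therefore gives $\sum_i\bar e_i\lesssim\int|\nabla u|^2$.

Set $f_0=f-I_0u$ and $f_i=I_{j_{i-1}}u-I_{j_i}u$ for $i\ge1$, and add $I_Ju$ to the last piece. Then

$$
b_0^2\lesssim\|f_0\|^2\lesssim\|f-u_1\|^2+e_0 .
$$

For $i\ge1$, (4.1) gives $\mathcal E(f_i)\lesssim\bar\kappa_i\bar e_i$. It also gives $\|I_ju-I_{j+1}u\|^2\lesssim w_je_j$. Summing the norms over a block with (4.5), we find

$$
\|I_{j_{i-1}}u-I_{j_i}u\|^2\lesssim\bar w_i\bar e_i .
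$$

Finally $\|I_Ju\|^2\lesssim w_J\|u\|_*^2$. Hence $\sum b_i^2\lesssim\mathcal D(f)$.

*Extension.* Let $f=\sum f_i$. Put

$$
\chi_i=\zeta\big(m_0/(C2^{j_i})\big),\qquad u=\sum_i\chi_iE_0f_i,
$$

where $C$ bounds $m_0$ on the unit balls about the nodes. On those balls $u=E_0f$. The function $\chi_i$ vanishes unless $\ell_0\le j_i+O(1)$. Its gradient is $\lesssim1/\rho_0$ and vanishes unless $\ell_0=j_i+O(1)$.

Partition $\Omega^*$ into the layers $Y_0=\{\ell_0=0\}$ and $Y_{i'}=\{j_{i'-1}<\ell_0\le j_{i'}\}$. By (F3) and Lemma 4.2, or by (4.4) if $i'=0$,

$$
\int_{Y_{i'}}(\nabla_0f_i)^2\lesssim\bar\kappa_{i'}^{-1}\mathcal E(f_i).
$$

The term containing $\nabla\chi_i$ is bounded by the second part of (4.4). Thus

$$
\|\nabla(\chi_iE_0f_i)\|_{L^2(Y_{i'})}\lesssim2^{-|i-i'|/2}b_i,
$$

where the left side is zero for $i'>i+O(1)$. Young's inequality for sequences gives $\int_{\Omega^*}|\nabla u|^2\lesssim\sum b_i^2$.

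Outside $\Omega^*$, $u$ is a constant $u_\infty$. Only the $O(1)$ pieces with $j_i\ge J-O(1)$ contribute to it, so $D^{d-2}u_\infty^2\lesssim\sum b_i^2$. Cut $u$ off between $\Omega^*$ and $2\Omega^*$. Friedrichs' inequality then gives $\|u\|_*^2\lesssim\sum b_i^2$. Lastly, (P) at bounded levels gives

$$
\|f-u_1\|\lesssim\mathcal E(f)^{1/2}\le\sum_i\bar\kappa_i^{1/2}b_i\lesssim\Big(\sum_ib_i^2\Big)^{1/2}.
$$

Hence $\mathcal D(f)\lesssim\sum b_i^2$. ∎

The right side of (4.8) is $\mathsf G_\sigma$ with

$$
\sigma_k=\Theta(\lambda_k),\qquad\Theta(\lambda)=\sum_i\frac{\bar\kappa_i}{\lambda+1/\bar t_i}. \tag{4.9}
$$

Since $\Theta$ is decreasing, (iii) implies (i).

## 5. Planar networks

Let $d=2$ and assume (ii), that is,

$$
\mathcal D(f)\approx\sum_k\frac kn\,\hat f_k^2 . \tag{5.1}
$$

This hypothesis involves only the eigenvectors and their order. We shall recover (P) and (C) from it, with the time scales

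$$
t_j=1/\lambda_{k_j},\qquad k_j=\min\big(n,\lceil C_1n2^{-j}\rceil\big),\qquad j\in\mathbb Z,\ j\le J .
$$

The large constant $C_1\ge4$ is fixed in Lemma 5.1, and is such that $\#\mathcal B_j<C_1n2^{-j}$. The sequence $t_j$ is nondecreasing, and $t_j\approx1$ for $j\le0$.

For $f$ with minimizer $u$, define the measure

$$
\nu_f=|\nabla u|^2dx+\sum_{x\in X}|f(x)-u_1(x)|^2\delta_x .
$$

Its mass is at most $\mathcal D(f)$. In the plane, $W(x,\rho)\approx\mu(B(x,\rho))$ for $1\le\rho\le D$. So for $B=B(z,r)$ with $z\in X$ and $1\le\rho\le r\le D$, Lemmas 2.1 and 3.4 give

$$
\|f-u_\rho\|_B^2\lesssim(\rho/r)^a\mu(B)\,\nu_f(2B),\qquad 
\|f-f_B\|_B^2\lesssim\mu(B)\,\nu_f(2B). \tag{5.2}
$$

### 5.1. Cutoff functions

**Lemma 5.1.** *For a suitable $C_1$, property (C) holds with $g_B$ supported in $6B$.*

*Proof.* Let $B=B(z,r)$ have level $j$. Let $\chi$ be the radial, piecewise linear function equal to $1$ on $3B$ and $0$ outside $4B$. Taking $u=\chi$ and using $\mu(5B)\lesssim r^2$ shows that $\mathcal D(\chi)\lesssim1$. Put $g_0=\sum_{k\le k_j}\hat\chi_k\varphi_k$ and $e=\chi-g_0$. By (5.1), with constants independent of $C_1$,

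$$
\mathcal E(g_0)\lesssim2^j/t_j,\qquad\mathcal D(e)\lesssim1,\qquad\|e\|^2\lesssim2^j/C_1 .
$$

We choose first a small $\delta$ and then a large $C_1$. If $\delta r<1$, then $2^j\lesssim\delta^{-2}$ and so $k_j=n$. In that case $g_B=\chi$ works.

Otherwise let $\rho=\delta r$. For all nodes $y\in7B$ we have $|e_{B(y,\rho)}|^2\lesssim\delta^{-b}/C_1$, so we can arrange $|e_{B(y,\rho)}|\le\frac16$. Call such a node bad if $|e(y)|>\frac13$. For a bad node, telescope the means of $e$ over the radii $s=2^{-i}\rho\ge1$. By (5.2),

$$
1\lesssim\sum_s\nu_e(B(y,2s))^{1/2}.
$$

Hence $\nu_e(B(y,2s))\gtrsim s/\rho$ for one of these radii. By the Vitali covering lemma, the bad nodes are covered by discs of radius at least one whose radii add up to $\lesssim\rho\,\mathcal D(e)\lesssim\delta r$.

For small $\delta$ there are thus $r_1\in[r,2r]$ and $r_2\in[5r,6r]$ such that no bad node is within distance one of the circles of these radii about $z$. Near the first circle $g_0\ge\frac23$, and near the second $g_0\le\frac13$. Define $g_B$ to be $1$ inside the first circle, $0$ outside the second, and $\min(1,(3g_0-1)_+)$ between them. Edges crossing a circle carry no energy, so $\mathcal E(g_B)\le9\,\mathcal E(g_0)$. ∎

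**Lemma 5.2.** *For $k\le k'$ we have $\lambda_k/k\lesssim\lambda_{k'}/k'$. Consequently, for all integers $j\le J$ and all $F:X\to\mathbb R$,*

$$
\mathcal D(F)\lesssim2^{-j}\big(\|F\|^2+t_j\,\mathcal E(F)\big). \tag{5.3}
$$

*For each fixed $q\ge0$, also $t_{i-q}\lesssim2^{i-j}t_{j-q}$ when $0\le i\le j\le J$.*

*Proof.* The construction of $I_j$ and the bounds (4.1) used only (C). Let $u$ be the minimizer for $\varphi_k$. By (3.3), (4.1) and (5.1),

$$
\|\varphi_k-I_ju\|^2+t_j\,\mathcal E(I_ju)\lesssim2^jk/n .
$$

If $2^jk/n\le c$, the $k$-th coefficient of $I_ju$ is at least $\frac12$. Then

$$
\lambda_k\lesssim\mathcal E(I_ju)\lesssim(2^jk/n)\lambda_{k_j}.
$$

We may assume that $k'/k$ is large. The smallest $j\ge0$ with $k_j\le k'$ satisfies $2^j\lesssim n/k'$, and the first claim follows. It implies $k/n\lesssim2^{-j}(1+t_j\lambda_k)$ for every $k$, which gives (5.3). The last claim follows from the first, because $k_j\approx n2^{-j}$ for $j\ge-q$. ∎

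### 5.2. The Poincaré inequality

**Lemma 5.3.** *There is $L\lesssim1$ such that any two nodes in a ball $B$ of any level are joined by a path in $LB$.*

*Proof.* Suppose that $x,y\in B=B(z,r)$ are not joined in $LB$, where $L$ is large. Since the network is connected, both of their components in $LB$ have an edge leaving $LB$. Choose a ball $B'=B(z,R)$ of some level with $Lr\lesssim R\le Lr/7$. Let $F=g_{B'}$ on the component of $x$, and $F=0$ elsewhere. Then $\mathcal E(F)\le\mathcal E(g_{B'})$, so $\mathcal D(F)\lesssim1$ by (5.3).

For $r\le s\le R-1$, the circle $\partial B(z,s)$ passes within distance one of a node with $F=1$ and of a node with $F=0$. Let $u$ be the minimizer for $F$. Comparing $F$ with $u_1$ near these two nodes and integrating along the circle gives

$$
1\lesssim\nu_F\big(\{\operatorname{dist}(\cdot,\partial B(z,s))\le3\}\big)+s\int_{\partial B(z,s)}|\nabla u_1|^2 .
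$$

Integrate against $ds/s$ and use $\int|\nabla u_1|^2\le\int|\nabla u|^2$. The result is $\log((R-1)/r)\lesssim1$, which bounds $L$. ∎

The next lemma says that a function of bounded trace energy cannot be close to the indicator of a substantial part of a large ball.

**Lemma 5.4.** *Given $\theta\in(0,1)$ and $K'\ge1$, there is $\delta>0$ with the following property. Let $B$ be a ball of some level with radius $r\ge1/\delta$, and let $F:X\to[0,1]$ satisfy $\mathcal D(F)\le K'$. If $F$ takes each of the values $0$ and $1$ at no fewer than $\theta\mu(B)$ nodes of $B$, then $0<F<1$ at more than $\delta\mu(B)$ nodes of $2LB$.*

*Proof.* Suppose not. Consider $1\le\rho\le r/2$ with $\delta\le c(\rho/r)^b$. The intermediate values then occupy at most a third of each ball $B(y,\rho)$, $y\in X\cap LB$.

Say that $y$ has type $i\in\{0,1\}$ if $F=i$ on a fraction at least $c\theta$ of $B(y,\rho)$, where $c\le\frac13$ is small. Every node of $LB$ has a type. A covering of $X\cap B$ by such balls with bounded overlap shows that both types occur in $B$. By Lemma 5.3, some node of type $0$ equals or is adjacent to a node of type $1$. The ball $B_\rho$ of radius $2\rho$ about this node satisfies

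$$
\|F-F_{B_\rho}\|_{B_\rho}^2\gtrsim\theta\,\mu(B_\rho).
$$

Let $u$ be the minimizer for $F$. By (5.2), there is $\delta_1=\delta_1(\theta,K')\in(0,1)$ such that the same lower bound holds for $u_{\delta_1\rho}$, provided $\delta_1\rho\ge1$. On $B_\rho$,

$$
|u_{\delta_1\rho}-\langle u\rangle_{2B_\rho}|\lesssim\delta_1^{-2}\rho^{-1}\int_{2B_\rho}|\nabla u| .
$$

Therefore $\int_{2B_\rho}|\nabla u|\ge\delta_2\rho$ for some $\delta_2=\delta_2(\theta,K')>0$.

Apply this to $\rho=\omega r,\omega^2r,\dots,\omega^Nr$ with $\omega\le\frac12$. Remove from each disc $2B_\rho$ all the smaller discs. The removed part has area $\lesssim\omega^2\rho^2$, so it contributes $\lesssim\omega\rho\sqrt{K'}$ to the integral. For small $\omega$ this is at most $\delta_2\rho/2$. By the Cauchy–Schwarz inequality, each of the $N$ disjoint remainders carries Dirichlet energy $\gtrsim\delta_2^2$.

Thus $N\delta_2^2\lesssim K'$. Choose $N$ to violate this bound, and then $\delta$ so small that all $N$ radii meet the restrictions above. This is a contradiction. ∎

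**Lemma 5.5.** *Let $\theta\in(0,1)$, let $q\ge0$ be an integer, and let $B$ have level $j$. Suppose that $a_0<a_1$, and that each of the inequalities $f\le a_0$ and $f\ge a_1$ holds at no fewer than $\theta\mu(B)$ nodes of $B$. Then*

$$
(a_1-a_0)^2\le C(\theta,q)\,2^{-j}t_{j-q}\,\mathcal E_{L'B}(f),\qquad L'\lesssim1 .
$$

*Proof.* Normalize $a_0=0$ and $a_1=1$. Let $g$ be the cutoff of a concentric ball that contains $X\cap2LB$ and has level between $j$ and $j+O(1)$. Then $\mathcal E(g)\lesssim2^j/t_{j-q}$. Choose $L'\ge L$ so that $L'B$ contains all edges meeting the support of $g$.

Suppose that $\mathcal E_{L'B}(f)\le N^{-2}2^j/t_{j-q}$, and put

$$
F_i=g\min(1,(Nf-i)_+),\qquad0\le i<N .
$$

Then $\|F_i\|^2\lesssim2^j$ and $\mathcal E(F_i)\lesssim2^j/t_{j-q}$. By (5.3), $\mathcal D(F_i)\le K'$, where $K'$ depends on $q$ but not on $N$. Let $\delta$ be given by Lemma 5.4. Within $2LB$ the sets $\{0<F_i<1\}$ are disjoint, so one of them has at most $\mu(2LB)/N$ nodes there. For a large $N=N(\theta,q)$ this contradicts Lemma 5.4 if $r_B\ge1/\delta$.

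If $r_B<1/\delta$, both $\mu(LB)$ and $2^j/t_{j-q}$ are bounded in terms of $\delta$. A path from Lemma 5.3 gives $\mathcal E_{LB}(f)\ge1/\mu(LB)$, which proves the claim in this case too. ∎

*Completion of the proof of Theorem 3.2.* For $y\in X$, let $M_i(y)$ be a median of $f$ on $B(y,\rho_i(y))$, and put $M_{-1}=f$. Lemma 5.5, with a fixed $\theta$, gives

$$
|M_i(y)-M_{i-1}(y)|^2\lesssim2^{-i}t_{i-q}\,\mathcal E_{B(y,L'\rho_i(y))}(f).
$$

Let $B$ have level $j$ and centre $z$. When we sum over $y\in X\cap B$, each edge is counted $\lesssim2^i$ times. Hence

$$
\|M_i-M_{i-1}\|_B^2\lesssim t_{i-q}\,\mathcal E_{CB}(f),\qquad0\le i\le j .
$$

The set $X\cap3B$ lies in a concentric ball of level $j'$ with $j\le j'\le j+q_0$, where $q_0\lesssim1$. Fix $q=q_0+1$. Lemma 5.5 on that ball gives $\|M_j-M_j(z)\|_B^2\lesssim t_{j-1}\mathcal E_{CB}(f)$. Add the norms, using the last assertion of Lemma 5.2. We obtain

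$$
\|f-f_B\|_B^2\le\|f-M_j(z)\|_B^2\lesssim t_{j-1}\,\mathcal E_{CB}(f). \tag{5.4}
$$

This proves (P), since $t_{j-1}\le t_j$.

It remains to show that $t_j\lesssim t_{j-1}$. If $k_j=n$, the two numbers are equal. Otherwise $k_j>\#\mathcal B_j$. By (5.4), $\|f\|^2\lesssim t_{j-1}\mathcal E(f)$ whenever $f_B=0$ for all $B\in\mathcal B_j$. The min–max principle gives $1/t_j=\lambda_{k_j}\gtrsim1/t_{j-1}$. After dividing all $t_j$ by $t_0\approx1$, the network is diffusive. ∎

## 6. Relation to fractional powers

On a diffusive network, in any dimension,

$$
\lambda_k\approx1/t_j\qquad\text{if }k\ge2\text{ and }n/k\approx2^j. \tag{6.1}
$$

The lower bound follows from (P) by the min–max argument just used, with a single ball of level $J$ when $k$ is bounded. For the upper bound, test with $\gtrsim n2^{-j}$ cutoffs whose supports are well separated, or use $\lambda_n\approx1$ when $k\approx n$.

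Write $\operatorname{dist}_\Gamma$ for the number of edges in a shortest path.

**Corollary 6.1.** *Let $d=2$, assume (A1)–(A4), and fix $\beta>0$. The weights $\sigma_k=\lambda_{\max(k,2)}^{-\beta}$ are robust if and only if the network is diffusive with $t_j\approx2^{j/\beta}$. For $\beta=\frac12$ this is equivalent to*

$$
\operatorname{dist}_\Gamma(x,y)\approx\mu\big(B(x,|x-y|)\big)\qquad\text{for all distinct nodes }x,y. \tag{6.2}
$$

*Proof.* The first statement follows from Theorem 3.2, Proposition 3.5 and (6.1).

Suppose that the network is diffusive with $t_j\approx4^j$. Let $B$ be the ball of lowest level $j$ about $x$ that contains $y$, so that $2^j\approx\mu(B(x,|x-y|))$. Applying (P) to the indicator of a component shows that $x$ and $y$ are joined in $K_1B$. Hence $\operatorname{dist}_\Gamma(x,y)\lesssim2^j$.

For the reverse bound we may assume that $j$ is large. A cutoff $g$ about $x$ of level $j-O(1)$ then vanishes at $y$, and so

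$$
1\le\operatorname{dist}_\Gamma(x,y)\,\mathcal E(g)\lesssim2^{-j}\operatorname{dist}_\Gamma(x,y).
$$

Conversely, assume (6.2), and let $B$ have level $j$ and centre $z$. Its nodes are within path distance $C2^j$ of $z$. By Lemma 2.1(a), all nodes within twice that path distance lie in $C'B$. The Cauchy–Schwarz inequality along shortest paths from $z$ gives (P) with $t_j=4^j$. The function $\min(1,(2-\operatorname{dist}_\Gamma(z,\cdot)/(C2^j))_+)$ gives (C). ∎

**Example 6.2 (fractal networks).** The Koch polygons satisfy (6.2) uniformly in the generation, since both sides are $\approx|x-y|^{\log4/\log3}$. The square root is therefore robust on them, although the ratio of arc to chord is unbounded.

In the planar Vicsek trees, a ball of radius $r\le D$ has mass $\approx r^{\log5/\log3}$. Its nodes are joined by paths of length $\lesssim r$, which gives (P) with $t_j\approx r2^j$. A cutoff can decrease linearly along boundedly many diagonals of length $\approx r$ and stay constant on their side branches. This gives (C). The counting weights are thus robust, and the only robust exponent is $\beta=\log5/\log15$.

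**Example 6.3 (dense meshes).** Let the integer $H$ divide $R$. Let $X$ consist of the points of $\mathbb Z^d\cap[0,R]^d$ with at most one coordinate not divisible by $H$, joined by unit edges. A ball of radius $r\le R$ has mass $\approx r\max(1,r/H)^{d-1}$.

The network is diffusive with $t_j\approx r^2$, uniformly in $H$ and $R$. Indeed, tent functions give (C). For $r\le H$, (P) follows by summing along paths. For $r>H$, combine the Poincaré inequality on the grid of junctions with the one on each segment. For $d=3$ the robust weights are

$$
s_k\approx\log\big(2\min(H,n/k)\big)+\Big(\frac n{kH}\Big)^{2/3}.
$$

The first term describes a single vessel and the second the perfused continuum.

For $d=2$ and $0\le\beta\le1$, the ratio $s_k/\lambda_k^{-\beta}$ is $\approx r^{1-2\beta}\max(1,r/H)$, where $r$ is the radius of a ball with $n/k$ nodes. With $\beta=\frac12$, the condition number of $\mathsf G_\sigma^{-1}\mathsf G$ is therefore $\approx R/H$. If $R=H^2$, comparing $r=1,H,R$ shows that it is $\gtrsim H^{1/2}$ for every $\beta\in[0,1]$. With $s_k=\lfloor n/k\rfloor$ it is bounded.

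## 7. Computational costs

The counting preconditioner uses the same generalized eigenvalue problem as the $Q$-cap preconditioner. Only the diagonal entries change. They require no work for $d=2$, and one sorting of distances for $d\ge3$. Neither the time scales nor an exponent has to be supplied.

On a diffusive network the eigenvectors can also be avoided, once the $t_j$ are known up to constants. By (6.1), this amounts to estimating $O(\log n)$ eigenvalues. With $\Theta$ from (4.9), the function

$$
\epsilon^2\Theta(\lambda)+(\lambda+\alpha)^{-1}+\gamma
$$

has $O(\log n)$ negative poles with positive residues. Its zeros are therefore simple and negative, and its reciprocal is an affine function plus $O(\log n)$ partial fractions. One application of $\mathsf N_\sigma$ then takes $O(\log n)$ solves with $\mathsf M$ or with matrices $\mathsf A+z\mathsf M$, $z>0$. For linear elements on a tree, this is $O(n\log n)$ operations.

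## 8. Conclusions

Under (A1)–(A4), robust monotone weights for the trace constraint are unique up to constants whenever they exist, and they are given by (3.1). They exist on all diffusive networks. In the plane they exist only there, and the square root is the special case (6.2).

The analysis assumes uniform coefficients, quasi-uniform meshes and natural boundary conditions on the network. Necessity is proved only for $d=2$. We have not estimated the constants numerically or studied the discretization error of the penalized unfitted scheme. Networks whose vessel radii vary strongly are outside the present assumptions.

## Appendix A. A self-improvement lemma

The averaging of Lipschitz truncations used below is due to Keith and Zhong [15]; see also [16]. We prove the form needed in §4.

**Lemma A.1.** *Let $1<p<2$, and let $G,Y\subset\mathbb R^d$ be measurable. Let $\mathcal N$ be a subadditive map from $H^1_{\rm loc}(\mathbb R^d)$ to nonnegative measurable functions on $Y$, such that*

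$$
(\mathcal Nv)^2\le\mathcal M(\mathbf 1_G|\nabla v|^2),\qquad(\mathcal Nv)^p\le\mathcal M(|\nabla v|^p).
$$

*Then, for $v\in H^1(\mathbb R^d)$ and every integer $N\ge1$,*

$$
\int_Y(\mathcal Nv)^2\le C(d,p)\Big(N\int_G|\nabla v|^2+N^{-1}\int_{\mathbb R^d}|\nabla v|^2\Big).
$$

*Proof.* Let $F=\mathcal M|\nabla v|$. Outside a null set, the standard pointwise inequality $|v(x)-v(y)|\lesssim|x-y|(F(x)+F(y))$ holds. By McShane's extension theorem, for each $\lambda>0$ there is a $C\lambda$-Lipschitz function $v^\lambda$ with $v^\lambda=v$ and $\nabla v^\lambda=\nabla v$ almost everywhere on $\{F\le\lambda\}$.

Fix $\lambda$ and put $z=N^{-1}\sum_{i=N}^{2N-1}v^{2^i\lambda}$. Almost everywhere,

$$
|\nabla z|\le CF,\qquad|\nabla(v-z)|\lesssim F\,\mathbf 1_{F>2^N\lambda},
$$

$$
|\nabla z|^2\lesssim|\nabla v|^2\mathbf 1_{F\le4^N\lambda}+N^{-2}\sum_{i=N}^{2N-1}4^i\lambda^2\,\mathbf 1_{F>2^i\lambda}.
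$$

The last bound holds because a geometric sum is comparable to its largest term.

If $\mathcal Nv>3\lambda$, then $\mathcal Nz>2\lambda$ or $\mathcal N(v-z)>\lambda$. Apply the weak $(1,1)$ bound for $\mathcal M$ to both alternatives. In the first, discard the set $\{|\nabla z|\le\lambda\}$, which contributes at most $\lambda^2$ to the maximal function. This gives

$$
\begin{aligned}
\lambda^2|\{\mathcal Nv>3\lambda\}|\lesssim{}&\int_{G\cap\{\lambda/C<F\le4^N\lambda\}}|\nabla v|^2\\
&+N^{-2}\sum_{i=N}^{2N-1}4^i\lambda^2|\{F>2^i\lambda\}|+\lambda^{2-p}\int_{F>2^N\lambda}F^p .
\end{aligned}
$$

Integration against $d\lambda/\lambda$ yields

$$
\int_Y(\mathcal Nv)^2\lesssim N\int_G|\nabla v|^2+\big(N^{-1}+2^{-(2-p)N}\big)\int F^2 .
$$

The maximal theorem completes the proof. ∎
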